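# The d-Level Nested Logit Model: Globally Optimal Prices and the Complexity of Price Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two pricing problems under the d-level nested logit model with dissimilarity parameters in $(0,1]$. In the first, one firm sets all prices, subject only to nonnegativity, and every product has its own price sensitivity. The expected revenue can have several local maxima. We show that the global problem is nevertheless solvable in polynomial time at every fixed depth: for an input of $L$ bits, prices earning a fraction $1-\varepsilon$ of the optimal revenue can be found in $(L+\log(1/\varepsilon))^{O(d)}$ time. For unbounded depth, we give a fully polynomial-time approximation scheme. In the second problem, competing firms own the products, and all utilities share one price coefficient. Here, the first-order conditions of each firm identify its best response, and an equilibrium always exists. We show that solving these conditions approximately is PPAD-complete when the tree has four levels. It is PPAD-hard even to locate equilibrium prices within a constant additive error.

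## 1. Introduction

Li, Rusmevichientong and Topaloglu (2015) showed that the depth of a nested logit model is no obstacle to assortment optimization. In their model, a customer reaches a product by descending a tree with $d$ levels. A car buyer, for instance, may settle on a body style, then a size, then a country of origin, and finally a vehicle. Their results for pricing are weaker. When price sensitivities differ across products, the expected revenue is not concave, so they set global optimality aside and compute a stationary point.

We ask which pricing problems under this model are tractable. We consider a single firm facing arbitrary price sensitivities, and competing firms facing a common price coefficient. The first problem has spurious local maxima, whereas no firm in the second problem has any. It turns out that the first problem is the easy one.

For a single firm, we show that a stationary point can earn an arbitrarily small fraction of the optimal revenue, and we solve the global problem. The main step is an exact dynamic program over the tree whose state is one scalar. At any fixed depth, we solve it in time polynomial in the input length and the number of digits of accuracy in the revenue. At arbitrary depth, we solve it in time polynomial in the input length and $1/\varepsilon$. To our knowledge, no earlier algorithm has the first guarantee for a multi-level tree with unrestricted sensitivities.

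For competing firms, we show that computing an equilibrium is PPAD-complete with four levels. Thus, a price equilibrium under nested logit demand is as hard to find as a mixed Nash equilibrium of a general bimatrix game. The result needs no capacities, costs or mixtures of customer segments. The hard instances do involve many firms, one of them dominant, and some small dissimilarity parameters.

## 2. Literature Review

We restrict attention to work on pricing under nested logit models and to the sources of our techniques. With two levels, Li and Huh (2011) obtain concavity in market shares when the products in a nest have equal sensitivities. Gallego and Wang (2014) allow unequal sensitivities and show that several local maxima can arise. Rayfield et al. (2015) give approximation methods under price bounds, and Pham and Mai (2026) give a global optimization method under price constraints, both for two levels.

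For deeper trees, Huh and Li (2015) give conditions under which the optimal prices are uniquely determined, and Li et al. (2015) give the Push-Up-then-Push-Down (PUPD) algorithm for finding a stationary point. Finite price menus are treated by Gallego and Topaloglu (2014) for two levels and by Wang and Shen (2017) for trees. Our approximation scheme is close in spirit to these discrete methods, while our fixed-depth algorithm uses different tools. We take the local problem at a node, and the convexity inequality linking it to the children, from Li et al. (2015). The idea of approximating an algebraic function on intervals that shrink toward its complex singularities comes from Yomdin (2008).

Price competition under nested logit demand is a standard model for merger simulation; see Björnerstedt and Verboven (2016). Li and Huh (2011), Gallego and Wang (2014) and Nocke and Schutz (2018) study firms that own entire nests. For two levels, Garrido (2024) allows ownership to cut across nests and shows that the first-order conditions are sufficient for equilibrium. Morrow and Skerlos (2011) study fixed-point iterations for such conditions under mixed logit demand. Our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022) and passes through a variant of the threshold games of Papadimitriou and Peng (2021).

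Section 3 states our result for a single firm. Section 4 derives the dynamic program, and Section 5 solves it. Section 6 states our result for competing firms, and Section 7 gives the reduction. Section 8 closes with open questions. The longer proofs are in the appendix.

## 3. Price Optimization Problem

The products $1,\ldots,n$ are leaves of a rooted tree of depth at most $d$. The no-purchase option is an additional leaf $0$ attached to $\mathsf{root}$. Each non-leaf node $j\neq\mathsf{root}$ has a parameter $\eta_j\in(0,1]$. Inserting a node with $\eta_j=1$ does not change the model, so the products need not all lie at the same level.

Under prices $\boldsymbol p\in\mathbb R^n_+$, product $\ell$ has weight $V_\ell=e^{\alpha_\ell-\beta_\ell p_\ell}$, where $\beta_\ell>0$, and revenue $R_\ell=p_\ell$. We set $V_0=e^{\alpha_0}$ and $R_0=0$. At a non-leaf node,

$$W_j=\sum_{k\in\mathsf{Children}(j)}V_k,\qquad V_j=W_j^{\eta_j},\qquad R_j=\frac1{W_j}\sum_{k\in\mathsf{Children}(j)}V_kR_k,$$

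where $V_{\mathsf{root}}$ is not needed. A customer at node $j$ moves to child $k$ with probability $q_k=V_k/W_j$. The optimal expected revenue is $Z^*=\sup_{\boldsymbol p\ge0}R_{\mathsf{root}}$.

**Example 3.1 (A Poor Stationary Point).** Take one nest with $\eta=1/2$ and two products. For $b\ge1$, let $\alpha_0=\alpha_1=0$, $\beta_1=b$, $\alpha_2=-7-\log b$ and $\beta_2=1$. Starting from $t=0$, PUPD charges $p_\ell=t+1/\beta_\ell$ and replaces $t$ by the average of the revenues at the nest and at $\mathsf{root}$. If $0\le t\le6/b$, then $e^{-7}\le V_1\le e^{-1}$ and $V_2\le e^{-7}/b$. These two revenues are then at most $8/b$ and $4/b$, so $t$ never exceeds $6/b$, and PUPD earns at most $4/b$. Setting $p_2=1$ and letting $p_1\to\infty$ shows that $Z^*\ge e^{-4}/(2\sqrt b)$. The ratio tends to zero as $b$ grows.

**Theorem 3.2 (Globally Optimal Prices).** *Suppose that the tree and the rational parameters $\alpha_\ell$, $\beta_\ell>0$ and $\eta_j\in(0,1]$ are encoded in $L$ bits. For $\varepsilon\in(0,1)$, we can compute rational prices with $R_{\mathsf{root}}\ge(1-\varepsilon)Z^*$*

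*(a) in time polynomial in $L$ and $1/\varepsilon$, with an exponent independent of $d$;*

*(b) in time $(L+\log(1/\varepsilon))^{O(d)}$.*

Withdrawing a product is the limit of raising its price. The same guarantees therefore hold when the firm also chooses its assortment freely.

## 4. Properties of the Optimal Prices

In this section and the next, we remove each node with $\eta_j=1$ by attaching its children to its parent. For $t\ge0$, define

$$F_j(t)=\sup_{\boldsymbol p\ge0}V_j\,(R_j-t),\qquad G_j(t)=\sum_{k\in\mathsf{Children}(j)\setminus\{0\}}F_k(t).$$

The first function, defined for $j\notin\{0,\mathsf{root}\}$, is the value of the local problem at node $j$. At a product, the optimal price is $t+1/\beta_\ell$, so $F_\ell(t)=e^{\alpha_\ell-1-\beta_\ell t}/\beta_\ell$.

PUPD seeks a threshold $u$ for the children of node $j$ that satisfies $u=\eta_jt+(1-\eta_j)R_j$. This equation can have several solutions. The following proposition replaces it with a maximization.

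**Proposition 4.1 (Scalar Recursion).** *For every non-leaf node $j\ne\mathsf{root}$,*

$$F_j(t)=\sup_{u>t}\left(\frac{u-t}{1-\eta_j}\right)^{1-\eta_j}\left(\frac{G_j(u)}{\eta_j}\right)^{\eta_j}.\tag{1}$$

*Moreover, $Z^*$ is the unique solution of $G_{\mathsf{root}}(z)=V_0z$.*

*Proof:* Write $\eta=\eta_j$. Suppose that some prices satisfy $\sum_kV_k(R_k-u)\ge\gamma>0$, where the sum is over the children of $j$. Then $R_j\ge u+\gamma/W_j$, and the weighted arithmetic-geometric mean inequality gives

$$V_j(R_j-t)\ge W_j^{\eta}(u-t)+W_j^{\eta-1}\gamma\ge\left(\frac{u-t}{1-\eta}\right)^{1-\eta}\left(\frac\gamma\eta\right)^\eta.\tag{2}$$

The children involve disjoint sets of prices, so $\gamma$ can approach $G_j(u)$. This proves one direction of (1).

Conversely, take any prices with $R_j>t$, and let $u=\eta t+(1-\eta)R_j$. Then $u-t=(1-\eta)(R_j-t)$ and $G_j(u)\ge W_j(R_j-u)=\eta W_j(R_j-t)$. The right side of (1) is thus at least $V_j(R_j-t)$.

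The function $G_{\mathsf{root}}$ is positive, continuous and decreasing, as Lemma 4.2(a) below deduces from (1). Hence $G_{\mathsf{root}}(z)=V_0z$ has a unique solution. Any attainable revenue $z$ satisfies $V_0z=\sum_{k\ne0}V_k(R_k-z)\le G_{\mathsf{root}}(z)$, so $Z^*$ is at most this solution. The reverse inequality follows from

$$\sum_{k\in\mathsf{Children}(\mathsf{root})\setminus\{0\}}V_k(R_k-z)\ge\gamma\quad\Longrightarrow\quad R_{\mathsf{root}}\ge\min\{z,\gamma/V_0\}.\qquad\square\tag{3}$$

We work with $f_j=\log F_j$ and $g_j=\log G_j$. Letting $c_j=-\eta_j\log\eta_j-(1-\eta_j)\log(1-\eta_j)$, the recursion reads

$$g_j=\log\sum_ke^{f_k},\qquad f_j(t)=\sup_{u>t}\big\{c_j+(1-\eta_j)\log(u-t)+\eta_jg_j(u)\big\}.\tag{4}$$

Put $N=L+\lceil\log_2(1/\varepsilon)\rceil$ and $M=4^N$. We may assume that $N$ exceeds a suitable absolute constant. Note that $n,d\le N$.

**Lemma 4.2.** *The functions in (4) have the following properties.*

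*(a) All difference quotients of $f_j$ and $g_j$ lie in $[-2^N,-2^{-N}]$.*

*(b) The supremum in (4) is attained. Its largest maximizer $u_j(t)$ is nondecreasing in $t$ and satisfies $1/M\le u_j(t)-t\le2^N$.*

*(c) On $[0,\infty)$, each $g_j$ is within $O(N^2)$ of a maximum of at most $n$ affine functions with coefficients bounded by $2^N$. Also, $Z^*\le2^{O(N)}$.*

Fix an integer $T=2^{O(N)}$ with $T\ge3Z^*$. For a node at level $h$, we only need $g_j$ on $[0,T+hM]$ and $f_j$ on $[0,T+(h-1)M]$. We call these intervals their domains.

**Lemma 4.3 (Recovering Prices).** *Let $2^{-N^2}\le\omega\le1$. Suppose that we can evaluate $g_{\mathsf{root}}$ within $\omega$ and, for each rational $t$ in the domain of $f_j$, find a rational $u\le t+M$ that is within $\omega$ of optimal in (4). Then $N^{O(1)}$ such operations yield prices with $R_{\mathsf{root}}\ge e^{-(d+3)\omega}Z^*$.*

Both lemmas are proved in Appendix A.

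## 5. Algorithms for Price Optimization

By Lemma 4.3, it remains to approximate the functions $f_j$, working upward from the leaves.

### 5.1 Arbitrary Depth

We approximate each $f_j$ from below by a maximum of lines. If we replace $g_j(u)$ in (4) by a line $c-bu$ with $b>0$, then the maximizer is $u=t+(1-\eta_j)/(\eta_jb)$, and the optimal value is a line in $t$. Thus, the maximization in (4) can be done one line at a time.

*Proof of Theorem 3.2(a):* Fix a tolerance $\omega$. Given convex lower approximations $\tilde f_k$ at the children of $j$, let $\hat g=\log\sum_ke^{\tilde f_k}$. This function is convex, and we write $\hat g'$ for its right derivative. Starting with the domain of $g_j$, bisect an interval $[x,y]$ whenever
$$(y-x)(\hat g'(y)-\hat g'(x))>\omega.$$
Keep the tangent to $\hat g$ at the left end of each final interval. The maximum of these tangents lies below $g_j$ on $[0,\infty)$ and is within $\omega$ of $\hat g$ on the domain. Apply (4) to each tangent to obtain $\tilde f_j$.

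We compute with $O(N^2)$ bits and round slopes and intercepts downward. Each level adds at most $2\omega$ to the error, so the total error is at most $2d\omega$. The highest line at $t$ supplies the point $u$ required by Lemma 4.3. It therefore suffices to take $\omega=\varepsilon/(Cd^2)$ for an absolute constant $C$.

To count the lines, use Lemma 4.2(c) to split the domain into at most $n$ segments. On each, $\hat g$ is an affine function plus a convex function with oscillation $H=O(N^2)$. At distance at least $\lambda$ from the ends of the segment, this convex function has slope in $[-H/\lambda,H/\lambda]$. Hence $O(1+H/\omega)$ intervals of length $\lambda$ are bisected per segment. There are $O(N)$ possible lengths, so each node keeps $O(nN^3/\omega)$ lines. This bound does not depend on the numbers of lines at the children. $\square$

### 5.2 High Accuracy at Fixed Depth

Lines cannot give exponentially small errors with polynomially many pieces, so we turn to higher degrees. Let $K=2N^2$ and $\delta=2^{-N^2}$. A *table* for $f_j$ is a partition of its domain into intervals, with a polynomial of degree at most $K$ on each. All endpoints and coefficients are rationals with $N^{O(1)}$ bits.

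The function $f_j$ has a kink wherever the global maximizer in (4) jumps. However, Lemma 4.2(b) shows that this maximizer never returns to a piece that it has left. The number of pieces at a node is therefore linear in the number at its children.

**Proposition 5.1 (Synthesis of Tables).** *Let $j\ne\mathsf{root}$ be a non-leaf node. Suppose that its children have tables with $P$ pieces in total and error at most $\omega\in[\delta,1]$. In $(PN)^{O(1)}$ time, we can compute a table for $f_j$ with $PN^{O(1)}$ pieces and error $O(K\omega)$. In polynomial time, we can also find a point $u\le t+M$ within $O(\omega)$ of optimal in (4) for any rational $t$ in the domain. All implied constants are absolute.*

The proof is in Appendix B.

*Proof of Theorem 3.2(b):* At a product, $f_\ell$ is affine and has a one-piece table with error $\delta$. Applying Proposition 5.1 level by level gives tables with at most $nN^{O(d)}$ pieces. Their error is at most $(CK)^d\delta=2^{-N^2+O(N\log N)}$, for an absolute constant $C$. Since $\varepsilon\ge2^{-N}$, Lemma 4.3 gives the required prices. The total running time is $N^{O(d)}$. $\square$

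## 6. Price Competition Problem

We now partition the products among firms. Firm $i$ chooses nonnegative prices for its own products to maximize $\pi_i=\sum_{\ell\text{ owned by }i}p_\ell\theta_\ell$, where $\theta_\ell$ is the purchase probability of product $\ell$. An equilibrium is a price vector from which no firm can profitably deviate.

Let $\tau_{\mathsf{root}}=1$, and let $\tau_j=\eta_j\tau_{\mathsf{Parent}(j)}$ at the other non-leaf nodes. From here on, we assume that $\alpha_0=0$ and $\beta_\ell=1/\tau_{\mathsf{Parent}(\ell)}$. This is the usual random utility specification, in which product $\ell$ has quality $a_\ell=\alpha_\ell/\beta_\ell$ and mean utility $a_\ell-p_\ell$.

The first-order conditions can be written using one pass up the tree and one pass down. At a leaf, let $\rho_{i,\ell}=1$ if firm $i$ owns $\ell$, and $\rho_{i,\ell}=0$ otherwise. At non-leaf nodes, let

$$r_{i,j}=\sum_{k\in\mathsf{Children}(j)}q_k\rho_{i,k},\qquad\rho_{i,j}=\frac{\eta_jr_{i,j}}{1-(1-\eta_j)r_{i,j}},\qquad z_{i,j}=\frac{z_{i,\mathsf{Parent}(j)}}{1-(1-\eta_j)r_{i,j}},\tag{5}$$

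with $\eta_{\mathsf{root}}=0$ and $z_{i,\mathsf{Parent}(\mathsf{root})}=1$. We call $z_{i,j}$ the *multiplier* of firm $i$ at node $j$. For a product $\ell$ of firm $i$, define $\Psi_\ell(\boldsymbol p)=z_{i,\mathsf{Parent}(\ell)}/\beta_\ell$.

**Lemma 6.1.** *A price vector is an equilibrium if and only if $\boldsymbol p=\Psi(\boldsymbol p)$. An equilibrium exists. At an equilibrium, $z_{i,\mathsf{root}}=1+\pi_i$, and a product $\ell$ of firm $i$ has weight $V_\ell=\exp(\alpha_\ell-z_{i,\mathsf{Parent}(\ell)})$.*

The sufficiency of the first-order conditions for two levels is due to Garrido (2024). We need the lemma for deeper trees and prove it in Appendix C.

**Theorem 6.2 (Complexity of Price Equilibria).** *Fix $d\ge4$, and consider instances with rational $\eta_j$ and $a_\ell$ and a unary upper bound on $|a_\ell|$.*

*(a) Given $\varepsilon>0$, finding $\boldsymbol p\ge0$ with $\|\boldsymbol p-\Psi(\boldsymbol p)\|_\infty\le\varepsilon$ is PPAD-complete.*

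*(b) Finding a vector within $1/500$ of an equilibrium in every coordinate is PPAD-hard.*

*Both hardness results hold when $|a_\ell|$, $1/\eta_j$ and $1/\varepsilon$ are bounded by a polynomial in $n$.*

## 7. A Reduction with Four Levels

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. We must label the nodes with $0$, $1$ or $\bot$ subject to two rules.

- A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has two outputs, at least one of which is in $\{0,1\}$. If its input is in $\{0,1\}$, then both outputs equal the input.

This problem is PPAD-complete (Deligkas et al. 2022, Theorem 2.1).

We assign each node $v$ a set $\mathsf{In}(v)$ of at most two other nodes and a threshold $t_v$. The output of a NOR gate reads its two inputs and has threshold $1/2$. For a PURIFY gate, we add a node that reads the input and has threshold $1/2$. The two outputs read this new node and have thresholds $1/3$ and $2/3$. We seek $x_v\in[0,1]$ such that

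$$\sum_{u\in\mathsf{In}(v)}x_u\ge t_v+\tfrac16\ \Rightarrow\ x_v=0,\qquad\sum_{u\in\mathsf{In}(v)}x_u\le t_v-\tfrac16\ \Rightarrow\ x_v=1.\tag{6}$$

Given estimates $\hat x_v$ within $1/100$ of such a solution, label $v$ with $0$ if $\hat x_v\le1/100$, with $1$ if $\hat x_v\ge99/100$, and with $\bot$ otherwise. By (6), this labeling satisfies both rules. In particular, the added node of a PURIFY gate has value at least $1/2$ or at most $1/2$, which forces one of the two outputs.

Let $m$ be the number of nodes, which we make large by copying the circuit. Put

$$\sigma=m^{-2},\qquad\Delta=m^{-4},\qquad\Gamma=\Delta^{-12},\qquad\Lambda_v(\xi)=\frac{\Delta^2}3\left[1-\Delta+\Big(1-\frac1e\Big)\Delta\xi-\frac{\sigma\Delta t_v}{15e}\right].$$

The market has a dominant firm $D$, a firm $v$ for each circuit node, and small firms. A *fringe of weight $w$* consists of $\Delta^{-2}$ products with $\alpha=1+\log(w\Delta^2)$, each owned by a separate single-product firm. The tree is as follows.

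1. The children of $\mathsf{root}$ are leaf $0$, a *flagship* product of $D$ with $\alpha=0.9\Gamma$, and a nest $A$ with $\eta=1/2$.
2. The children of $A$ are an *anchor* product of $D$ with $\alpha=\Gamma$, a fringe of weight $1/\sigma$, and a nest $v$ with $\eta=1/2$ for each circuit node.
3. The children of nest $v$ are a fringe of weight $1$, two *input nests*, and $1/\Delta$ *step nests*.
4. Each input or step nest contains one product of $D$ and one product of a rival, with parameters $\alpha_D$ and $\alpha_R$ given below.

| Nest | $\eta$ | Rival | $\alpha_R$ | $\alpha_D-\alpha_R$ |
|---|---|---|---|---|
| Input, for $u\in\mathsf{In}(v)$ | $1/2$ | firm $u$ | $\frac43+\log(\Delta^4/2)$ | $\frac43\Gamma$ |
| Step $k=1,\ldots,1/\Delta$ | $\Delta^6$ | firm $v$ | $\Delta^{-6}\log\Delta^2$ | $\Gamma(1+\Lambda_v(k\Delta))$ |

If $v$ reads only one node, then the rival in its second input nest is a new single-product firm $u$, for which we set $x_u=0$.

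In a step nest, the product of $D$ holds the price of firm $v$ near zero until $z_{D,v}$ crosses a threshold. Firm $v$ then raises its price, and some customers move to the input nests, where $D$ has a large share. This raises $z_{D,v}$ by almost exactly the distance to the next threshold. A very small signal from the input nests can therefore switch all of the steps.

**Lemma 7.1.** *Let $m$ be sufficiently large, and perturb each product's $\alpha_\ell$ by at most $\Delta^2$. For every equilibrium, there is a solution $x$ of (6) such that the average price of firm $v$ in its step nests is $x_v/4+O(\Delta)$ for all $v$.*

The proof is in Appendix D.

*Proof of Theorem 6.2:* Round each $\alpha_\ell$ to a rational within $\Delta^2/2$. The instance has four levels, and its size and parameters are polynomially bounded. Given prices within $1/500$ of an equilibrium, Lemma 7.1 yields estimates within $4/500+O(\Delta)\le1/100$ of a solution of (6). This proves part (b).

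For part (a), let $\varepsilon=\Delta^8/8$, and suppose that $\boldsymbol p'=\Psi(\boldsymbol p)$ is within $\varepsilon$ of $\boldsymbol p$. Change the qualities to $\boldsymbol a+\boldsymbol p'-\boldsymbol p$. The prices $\boldsymbol p'$ now produce the choice probabilities that $\boldsymbol p$ produced before, so $\boldsymbol p'$ is an exact equilibrium of the new instance. Since $\beta_\ell\le4\Delta^{-6}$, each $\alpha_\ell$ has changed by at most $\Delta^2/2$. Lemma 7.1 applies again.

Finally, finding an approximate fixed point of a self-map of a box is in PPAD if the map can be approximated in polynomial time and has a Lipschitz constant of polynomial bit length (Papadimitriou 1994, Etessami and Yannakakis 2010). Appendix C shows that $\Psi$ maps $[0,U]^n$ into itself for any integer $U\ge1+\sum_\ell e^{a_\ell}$. By the unary bound, $U$ can be chosen with polynomially many bits. The partial derivatives of each $q_k$ are bounded by $\max_j1/\tau_j$. Each denominator in (5) is at least $\eta_j$, or at least $1/U$ at $\mathsf{root}$. Thus, $\Psi$ has both required properties. $\square$

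## 8. Conclusion

At every fixed depth, a single firm can compute prices with globally optimal revenue, to any number of digits, in polynomial time. With competing firms, four levels make equilibrium computation PPAD-complete. Two questions remain. We do not know whether the exponent in Theorem 3.2(b) can be made independent of $d$. We also do not know whether Theorem 6.2 holds with three levels, since our construction uses one level to make firm $D$ dominant and another to carry signals between nests.

## References

Basu, S., R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Björnerstedt, J., and F. Verboven. 2016. Does merger simulation work? Evidence from the Swedish analgesics market. *American Economic Journal: Applied Economics* 8 (3).

Deligkas, A., J. Fearnley, A. Hollender, and T. Melissourgos. 2022. Pure-Circuit: Strong inapproximability for PPAD. *Proceedings of FOCS*. arXiv:2209.15149.

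Etessami, K., and M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39 (6).

Gallego, G., and H. Topaloglu. 2014. Constrained assortment optimization for the nested logit model. *Management Science* 60 (10).

Gallego, G., and R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62 (2).

Garrido, F. 2024. An aggregative approach to pricing equilibrium among multi-product firms with nested demand.

Huh, W. T., and H. Li. 2015. Pricing under the nested attraction model with a multistage choice structure. *Operations Research* 63 (4).

Li, G., P. Rusmevichientong, and H. Topaloglu. 2015. The d-level nested logit model: Assortment and price optimization problems. *Operations Research* 63 (2).

Li, H., and W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13 (4).

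Morrow, W. R., and S. J. Skerlos. 2011. Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand. *Operations Research* 59 (2).

Nocke, V., and N. Schutz. 2018. Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* 86 (2).

Papadimitriou, C. H. 1994. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48 (3).

Papadimitriou, C. H., and B. Peng. 2021. Public goods games in directed networks. *Proceedings of EC*. arXiv:2106.00718.

Pham, H. G., and T. Mai. 2026. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Rayfield, W. Z., P. Rusmevichientong, and H. Topaloglu. 2015. Approximation methods for pricing problems under the nested logit model with price bounds. *INFORMS Journal on Computing* 27 (2).

Wang, Y., and Z.-J. M. Shen. 2017. Joint optimization of capacitated assortment and pricing problem under the tree logit model. Working paper.

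Yomdin, Y. 2008. Analytic reparametrization of semi-algebraic sets. *Journal of Complexity* 24 (1).

# Appendix

## A. Omitted Results in Section 4

**Proof of Lemma 4.2:** At a product, $f_\ell$ has slope $-\beta_\ell$. The difference quotients of $g_j$ lie between the extreme quotients of its children. Writing $u=t+s$ in (4) expresses $f_j$ as a supremum of translates of $\eta_jg_j$, which multiplies the bounds by $\eta_j$. Thus, the quotients of $f_j$, $g_j$ and $\eta_jg_j$ all lie between $-\max_\ell\beta_\ell$ and $-\min_\ell\beta_\ell\prod_k\eta_k$. This proves (a).

The objective in (4) increases in $s$ when $(1-\eta_j)/s>2^N$ and decreases when $(1-\eta_j)/s<2^{-N}$. Since $1-\eta_j\ge2^{-N}$, we obtain attainment and the bounds in (b). Suppose that $t<t'$ have maximizers $u>u'$. Adding the two optimality inequalities gives $(u-t)(u'-t')\ge(u'-t)(u-t')$. The difference between the two sides is $(u-u')(t-t')<0$, a contradiction.

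For (c), we have $g_j=\max_kf_k+O(\log n)$. We also have $f_j=\eta_jg_j+O(N)$: the upper bound follows from (b) because $g_j$ decreases, and the lower bound follows by taking $s=2^{-N}$. Induction from $f_\ell=\alpha_\ell-\beta_\ell t+O(N)$ proves the first claim. If $Z^*>1$, then $g_{\mathsf{root}}(Z^*)>\alpha_0$, so (a) gives $Z^*\le2^N(g_{\mathsf{root}}(0)-\alpha_0)\le2^{O(N)}$. $\square$

**Proof of Lemma 4.3:** Bisect $[0,T]$ using approximate tests of $g_{\mathsf{root}}(z)-\alpha_0\ge\log z$. We obtain $z'<z$ with $z-z'\le2^{-N}\omega$ and

$$G_{\mathsf{root}}(z')/V_0\ge e^{-\omega}z',\qquad z\ge e^{-\omega}G_{\mathsf{root}}(z)/V_0.$$

We have $G_{\mathsf{root}}(z')/V_0\ge e^{-\omega}Z^*$, by the first inequality if $z'>Z^*$ and by monotonicity otherwise. Lemma 4.2(a) gives $G_{\mathsf{root}}(z)\ge e^{-\omega}G_{\mathsf{root}}(z')$. Therefore,
$$\min\{z,\;G_{\mathsf{root}}(z)/V_0\}\ge e^{-3\omega}Z^*.$$

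Set $t_{\mathsf{root}}=z$. Moving down the tree, let $t_j$ be the approximate maximizer in (4) at $t=t_{\mathsf{Parent}(j)}$, and charge $p_\ell=t_{\mathsf{Parent}(\ell)}+1/\beta_\ell$. By (2) and induction, a node $j$ of height $h$ satisfies
$$V_j(R_j-t_{\mathsf{Parent}(j)})\ge e^{-h\omega}F_j(t_{\mathsf{Parent}(j)}).$$
Applying (3) completes the proof. $\square$

## B. Omitted Results in Section 5

We use two consequences of cylindrical decomposition for first-order formulas over the reals with a bounded number of variables (Basu et al. 2006, Chapter 11).

- Sentences with rational coefficients can be decided in time polynomial in their length and degrees.
- Suppose that a formula with at most $S$ polynomials of degree at most $S$ defines a function $h$ on an interval. Then the interval splits into $S^{O(1)}$ points and open intervals, on each of which $h$ is continuous and satisfies $Q(t,h(t))=0$ for a nonzero polynomial $Q$ of degree $S^{O(1)}$. We say that such an $h$ has *complexity* $S$.

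We also use Schottky's theorem. If a holomorphic function on a disc omits the values $\pm2$ and has modulus at most one at the center, then it is bounded by an absolute constant on the concentric disc of half the radius.

**Lemma B.1.** *Let $h$ have complexity $N^{O(1)}$ on an interval of length $2^{O(N)}$, and let $|h|\le H=2^{O(N)}$. The interval splits into $N^{O(1)}$ intervals, each of which either has length at most $\delta/M$ or admits a polynomial of degree at most $K$ within $\delta$ of $h$.*

*Proof:* We may assume that $h$ is continuous and $Q(t,h(t))=0$. Remove from $Q(t,y)$ all repeated factors, all factors involving only $t$, and the factors $y\pm2H$. Let $\Sigma$ contain the complex zeros of the leading coefficient of $Q$ in $y$, of its discriminant in $y$, and of $Q(t,\pm2H)$. These polynomials are nonzero, so $|\Sigma|=N^{O(1)}$.

Bisect an interval with center $c$ and length $\lambda>\delta/M$ whenever the disc $|t-c|<2\lambda$ meets $\Sigma$. At each of the $O(N^2)$ scales, we bisect $O(|\Sigma|)$ intervals.

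If the disc avoids $\Sigma$, then the roots of $Q(t,\cdot)$ form distinct holomorphic functions on it, and $h$ agrees with one of them on the interval. This function omits $\pm2H$, so it is $O(H)$ on $|t-c|\le\lambda$. By Cauchy's estimates, its Taylor polynomial of degree $K$ has error $O(H2^{-K})\le\delta$ on $|t-c|\le\lambda/2$. $\square$

**Proof of Proposition 5.1:** We build an algebraic approximation of $f_j$, show that a small table exists, and then compute one.

*Step 1: An algebraic approximation.* Overlay the partitions of the children. On each resulting interval, the children are represented by polynomials $Q_k$. Cut further at the zeros of the nonzero polynomials among $Q_k-Q_i$ and $Q_k-Q_i+K$. This gives $PN^{O(1)}$ intervals and points $I$. On each, one polynomial $Q_i$ is the largest, and the set $S$ of children with $Q_k-Q_i\ge-K$ is fixed. Hence

$$\Big|g_j-Q_i-\log\sum_{k\in S}e^{Q_k-Q_i}\Big|\le\omega+ne^{-K}\quad\text{on }I.$$

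Replace the exponential on $[-K,0]$ and the logarithm on $[1/2,2n]$ by truncated Taylor series with rational coefficients. We obtain a polynomial $Q_I$, of degree and bit length $N^{O(1)}$, within $2\omega$ of $g_j$ on $I$.

Similarly, expand $c_j+(1-\eta_j)\log s$ on each of the $O(N)$ dyadic subintervals of $[1/M,M]$. This gives a piecewise polynomial $E(s)$ of degree $O(K)$ with error at most $\delta$. Define

$$h_I(t)=\sup\{E(u-t)+\eta_jQ_I(u):u\in I,\ 1/M\le u-t\le M\},\qquad h=\max_Ih_I.$$

By Lemma 4.2(b), $|h-f_j|\le3\omega$. Each $h_I$ has complexity $N^{O(1)}$ where it is finite. An endpoint of $I$ is specified by a rational polynomial and an isolating interval, so the graph of $h$ has a rational formula of length $PN^{O(1)}$ with a bounded number of variables. The decision procedure and bisection let us evaluate $h$ and find an $O(\omega)$-optimal $u$ in (4) in polynomial time. The objective in (4) is $2^{O(N)}$-Lipschitz on the relevant range, so $u$ can be rounded to $O(N^2)$ bits.

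*Step 2: A small table exists.* Since $u_j$ is monotone, the sets $J_I=\{t:u_j(t)\in I\}$ are intervals that partition the domain of $f_j$. On $J_I$, we have $|h_I-f_j|\le3\omega$. Apply Lemma B.1 to $h_I$ on $J_I$. On an interval of length at most $\delta/M$, Lemma 4.2(a) shows that $f_j$ is within $\delta$ of a constant. Thus, the domain has a partition $\mathcal P$ into $PN^{O(1)}$ intervals, on each of which $f_j$ is within $4\omega$ of a polynomial of degree at most $K$.

*Step 3: Computing a table.* We do not need to know $\mathcal P$. Given an interval $J$, use $h$ to estimate $f_j$ within $O(\omega)$ at the $K+1$ Chebyshev nodes of $J$. Interpolate these values and round the coefficients. The Lebesgue constant of these nodes is $O(\log K)$. Hence, for an absolute constant $C$, the resulting polynomial is within $CK\omega$ of $h$ whenever $J$ lies in the closure of a member of $\mathcal P$ or has length at most $\delta/M$.

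Starting with the whole domain, test this bound with the decision procedure. Accept $J$ if the bound holds, and bisect $J$ otherwise. Every rejected interval has an endpoint of $\mathcal P$ in its interior, and there are $O(N^2)$ scales. We therefore examine $PN^{O(1)}$ intervals, and the accepted ones form a table with error $O(K\omega)$. $\square$

## C. Omitted Results in Section 6

Let $X_0=0$ and $X_\ell=a_\ell-p_\ell$. At a non-leaf node, let $X_j=\tau_j\log W_j=\tau_j\log\sum_ke^{X_k/\tau_j}$. Then $q_k=e^{(X_k-X_j)/\tau_j}$ for a child $k$ of $j$. The function $X_{\mathsf{root}}$ is convex in $\boldsymbol p$, with partial derivatives $-\theta_\ell$. Since $\tau_j\le1$, we have $\theta_\ell\le e^{X_\ell-X_{\mathsf{root}}}\le e^{X_\ell}$. It follows that $-X_\ell\theta_\ell\le1$, and therefore

$$\pi_i\le n+\max\{0,\ a_\ell:\ell\text{ owned by }i\}.\tag{7}$$

**Proof of Lemma 6.1:** Fix a firm and omit its index. In this proof, $R_j$ counts only this firm's revenue. Define
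$$y_{\mathsf{root}}=1+R_{\mathsf{root}},\qquad y_j=\eta_jy_{\mathsf{Parent}(j)}+(1-\eta_j)R_j.$$

*First-order conditions.* Let $\mathsf{root}=k_0,\ldots,k_h=\ell$ be the path to one of the firm's products. Differentiating the probabilities $q_k$ along this path gives

$$\frac{\partial\pi}{\partial p_\ell}=\theta_\ell\Big[1-\sum_{s=0}^{h-1}\frac{R_{k_{s+1}}-R_{k_s}}{\tau_{k_s}}\Big]=\theta_\ell\beta_\ell\,(y_{\mathsf{Parent}(\ell)}-p_\ell).$$

The sum telescopes because $(y_j-R_j)/\tau_j=(y_{\mathsf{Parent}(j)}-R_j)/\tau_{\mathsf{Parent}(j)}$. This is the multi-firm form of Lemma 7.1 of Li et al. (2015). Since $y_j>0$, a best response is interior and satisfies $p_\ell=y_{\mathsf{Parent}(\ell)}$.

Under these conditions, induction up the tree gives $R_j=r_jy_j=\rho_jy_{\mathsf{Parent}(j)}$ at non-leaf nodes other than $\mathsf{root}$, and $R_{\mathsf{root}}=r_{\mathsf{root}}y_{\mathsf{root}}$. Solving for $y_j$ gives $y_j=\tau_jz_j$, so $p_\ell=\Psi_\ell(\boldsymbol p)$. Conversely, if $p_\ell=\Psi_\ell(\boldsymbol p)$ for the firm's products, then $R_j=r_j\tau_jz_j$ by induction up the tree, and $y_j=\tau_jz_j$ by induction down. The two sets of conditions are thus equivalent, and they imply the last two claims of the lemma.

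*Sufficiency.* Suppose that $\boldsymbol p^*$ satisfies the firm's conditions. Stars denote values at $\boldsymbol p^*$, and $y_j$ is evaluated there. Let $\boldsymbol p$ be a deviation by the firm. Let $\hat R_j$ be its revenue at node $j$ if customers choose according to $\boldsymbol p$ but pay $\boldsymbol p^*$. We claim that, for every $j\ne\mathsf{root}$,

$$V_j(y_{\mathsf{Parent}(j)}-\hat R_j)\ge V_j^*(y_{\mathsf{Parent}(j)}-R_j^*).$$

At the firm's own products, both sides vanish. At other leaves, nothing changes. At a non-leaf node, summing the claim over the children gives

$$W_j(y_j-\hat R_j)\ge W_j^*(y_j-R_j^*).\tag{8}$$

Let $c=y_{\mathsf{Parent}(j)}-R_j^*=(1-\rho_j^*)y_{\mathsf{Parent}(j)}\ge0$. Then $y_j-R_j^*=\eta_jc$ and $y_{\mathsf{Parent}(j)}-y_j=(1-\eta_j)c$. By (8),
$$y_{\mathsf{Parent}(j)}-\hat R_j\ge c\,(1-\eta_j+\eta_jW_j^*/W_j)\ge c\,(W_j^*/W_j)^{\eta_j},$$
which proves the claim.

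At $\mathsf{root}$, (8) gives
$$\hat R_{\mathsf{root}}\le\pi^*+1-W^*_{\mathsf{root}}/W_{\mathsf{root}}\le\pi^*+X_{\mathsf{root}}-X^*_{\mathsf{root}}.$$
Convexity gives $\pi-\hat R_{\mathsf{root}}=\sum_\ell\theta_\ell(p_\ell-p_\ell^*)\le X^*_{\mathsf{root}}-X_{\mathsf{root}}$. Adding the two inequalities yields $\pi\le\pi^*$.

*Existence.* Since $\rho_{i,j}\le r_{i,j}$, we have $\sum_ir_{i,\mathsf{root}}\le1-q_0$. Also, $\tau_jz_{i,j}$ does not increase down the tree. For $\boldsymbol p\ge0$, it follows that $0<\Psi_\ell\le1/q_0=W_{\mathsf{root}}\le1+\sum_ke^{a_k}$. Brouwer's theorem gives a fixed point. $\square$

## D. Proof of Lemma 7.1

Fix an equilibrium. All estimates are uniform as $m\to\infty$ and absorb the permitted perturbations. We repeatedly use $m\sigma=o(1)$ and $m\Delta^2=o(\sigma\Delta)$.

Consider an input or step nest $b$, with parameter $\eta$, inside nest $v$. Let $s$ be the share of $D$ within $b$, let $z_R$ be the rival's multiplier at nest $v$, and put $\phi=\eta/(\eta+(1-\eta)s)$. By (5) and Lemma 6.1,

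$$\frac{z_{D,v}}{1-(1-\eta)s}=\alpha_D-\alpha_R+\frac{\phi z_R}\eta-\log\frac s{1-s},\tag{9}$$

$$V_b=\frac{e^{\eta\alpha_R-\phi z_R}}{(1-s)^\eta},\qquad\rho_{D,b}=\frac{\eta s}{1-(1-\eta)s},\qquad\rho_{R,b}=\phi(1-s).\tag{10}$$

*Step 1: Multipliers at the root.* The flagship has quality $0.9\Gamma+o(1)$, and every other product of $D$ has quality at most $\Gamma/2+o(1)$. By (7), $\pi_D\le(0.9+o(1))\Gamma$.

Firm $D$ can charge $0.9\Gamma-\sqrt\Gamma$ for the flagship and let its other prices tend to infinity. Even if all rival prices are zero, nest $A$ then has weight $O(m)$, so the flagship takes a share $1-o(1)$. Hence $z_{D,\mathsf{root}}=1+\pi_D=(0.9+o(1))\Gamma$.

For $i\ne D$, we have $r_{i,\mathsf{root}}\le1-r_{D,\mathsf{root}}=O(1/\Gamma)$, so $z_{i,\mathsf{root}}=1+O(1/\Gamma)$. Multipliers do not decrease down the tree, and they at most double at a node with $\eta=1/2$. Thus, at $A$ and at each nest $v$, the multiplier of $D$ is at least $0.89\Gamma$, and all other multipliers lie in $[1,5]$.

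*Step 2: Rough bounds on the weights.* Every input or step nest has $s\le3/4$. Otherwise, the left side of (9) would exceed $0.89\Gamma/(5/8)>1.4\Gamma$, while the right side would be at most $(4/3+o(1))\Gamma$. By (10), each of these nests has weight $O(\Delta^2)$, and $\rho_{D,b}=O(\Delta^6)$ in a step nest.

The products in a fringe have weights within a constant factor of one another. Each therefore has conditional share $O(\Delta^2)$ and multiplier $1+O(\Delta^2)$. A fringe of weight $w$ thus has total equilibrium weight $w(1+O(\Delta^2))$. It follows that $W_v$ and $V_v$ are $1+O(\Delta)$, and that the children of $A$ other than the anchor have total weight $(1+o(1))/\sigma$. Equation (5) now gives

$$r_{D,v}=O(\Delta^2),\qquad z_{v,A}=1+O(\sigma\Delta),\qquad z_{v,v}=1+O(\Delta),\qquad z_{u,v}=z_{u,A}+O(\Delta^2),\tag{11}$$

where $u$ is either input rival in nest $v$.

*Step 3: The anchor fixes the multiplier at $A$.* The quantity $r_{D,A}$ equals the anchor's share of $A$ plus $O(m\sigma)$. If $z_{D,A}\ge\Gamma+\log\Gamma$, then this share is $o(1)$, and (5) gives $z_{D,A}=(0.9+o(1))\Gamma$. If $z_{D,A}\le\Gamma-\log\Gamma$, then this share is $1-o(1)$, and (5) gives $z_{D,A}=(1.8+o(1))\Gamma$. Both cases are contradictory, so $z_{D,A}=\Gamma+O(\log\Gamma)$.

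By (5), $r_{D,A}=1/5+o(1)$, and hence $W_A=(5/4+o(1))/\sigma$. Writing $\zeta_v=z_{D,v}/\Gamma-1$, we also obtain

$$\zeta_v=\tfrac12r_{D,v}+O(\Delta^4)=O(\Delta^2).\tag{12}$$

Define $\xi_v$ by $\zeta_v=\Lambda_v(\xi_v)$, and let $x_v$ be the point of $[0,1]$ nearest to $\xi_v$.

*Step 4: The step nests.* Suppose that $\zeta_v\le\Lambda_v(k\Delta)-\Delta^5$. Then $s\ge\Delta^5/4$ in step $k$. Otherwise, the left side of (9) would be at most $\Gamma(1+\Lambda_v(k\Delta)-\Delta^5/2)$, which is below the right side. Hence $\phi=O(\Delta)$, and
$$V_b=\Delta^2(1+O(\Delta)),\qquad\rho_{R,b}=O(\Delta).$$

Suppose instead that $\zeta_v\ge\Lambda_v(k\Delta)+\Delta^5$. Then (9) gives $\log(s/(1-s))\le-\Delta^{-7}+O(\Delta^{-6})$. Hence $\phi=1-O(\Delta)$, and (10) and (11) give
$$V_b=\Delta^2(1/e+O(\Delta)),\qquad\rho_{R,b}=1-O(\Delta).$$

Consecutive thresholds differ by $\Theta(\Delta^4)$, so at most one step falls in neither case. The number of steps in the second case is $x_v/\Delta+O(1)$. The price of firm $v$ in a step nest is $\phi z_{v,v}/4$, so its average is $x_v/4+O(\Delta)$, as claimed. Summing the weights gives

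$$W_v=1+\Delta-(1-1/e)\Delta x_v+O(\Delta^2),\qquad r_{v,v}=\Delta x_v/e+O(\Delta^2).\tag{13}$$

The products of firm $v$ in input nests contribute $O(m\sigma\Delta^2)$ to $r_{v,A}$. Using the value of $W_A$, we obtain

$$r_{v,A}=\frac{2\sigma\Delta x_v}{5e}+o(\sigma\Delta),\qquad z_{v,A}=1+\frac{\sigma\Delta x_v}{5e}+o(\sigma\Delta).\tag{14}$$

The same formulas hold for the added single-product input firms, whose value of $x$ is zero.

*Step 5: The input nests.* If $s\le1/4$ in an input nest, then the left side of (9) is at most $(8/7+o(1))\Gamma$, which is below the right side. Thus $s\in[1/4,3/4]$, and (9) becomes
$$\frac{1+\zeta_v}{1-s/2}=\frac43+O(1/\Gamma).$$
Therefore, $s=1/2+O(\Delta^2)$. By (10), (11) and (14), the input nest with rival $u$ satisfies

$$\rho_{D,b}=\frac13+O(\Delta^2),\qquad V_b=\Delta^2e^{-\frac23(z_{u,v}-1)}(1+O(\Delta^2))=\Delta^2\Big[1-\frac{2\sigma\Delta x_u}{15e}+o(\sigma\Delta)\Big].$$

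*Step 6: The threshold rule.* The step nests contribute $O(\Delta^7)$ to $r_{D,v}$. Adding the two input nests, dividing by $W_v$ from (13), and using (12), we get

$$\zeta_v=\frac{\Delta^2}3\Big[1-\Delta+\Big(1-\frac1e\Big)\Delta x_v-\frac{\sigma\Delta}{15e}\sum_{u\in\mathsf{In}(v)}x_u+o(\sigma\Delta)\Big].$$

Comparing this expression with $\zeta_v=\Lambda_v(\xi_v)$ yields

$$\Big(1-\frac1e\Big)(\xi_v-x_v)=\frac\sigma{15e}\Big(t_v-\sum_{u\in\mathsf{In}(v)}x_u+o(1)\Big).$$

If the sum is at least $t_v+1/6$, then $\xi_v<x_v$, which is possible only when $x_v=0$. If the sum is at most $t_v-1/6$, then $\xi_v>x_v$, which is possible only when $x_v=1$. Thus, $x$ satisfies (6). $\square$
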